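\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par\medskip}
\allowdisplaybreaks

\begin{document}

\title{Scheduling a Human Channel with Unimodal Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a human operator who works through $N$ uninterruptible tasks before a deadline, while keeping a utilization ratio inside a given band. Bastopcu and Ulukus showed that the optimal policy has two phases when the dynamics are linear, the performance is constant on the band, and the tasks share one increasing concave utility. They left the switching point undetermined. We allow any continuous positive rates of tiring, recovery and performance, and combine them into one \emph{efficiency} function. If the efficiency is unimodal, then for arbitrary upper semicontinuous task utilities some optimal policy has three phases: a warm-up, cycles around the most efficient state, and a final sprint. If it is nondecreasing, no sprint is needed. Each condition is necessary for its conclusion to hold on all sub-bands. For identical concave utilities, the tasks of a phase can be given equal sizes, the cycles being the smallest. For nondecreasing efficiency, which includes the original model, and nondecreasing concave utilities ranked by priority, we find the optimal order and switching point, and reduce the problem to a search over one real variable. When the efficiency peaks inside the band, choosing the order is NP-hard.
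\end{abstract}

\section{Introduction}
We study how a human operator should divide a fixed amount of time between $N$ tasks and the rests that separate them. The state of the operator is a \emph{utilization ratio}, which rises during work and decays during rest. By the Yerkes-Dodson law \cite{yd}, performance is an inverted-U function of such a state. Bastopcu and Ulukus \cite{bu} represent this law by a band: the ratio must stay between two limits, and all states between them count as equally good. We keep the band, but let the performance vary inside it, and let tiring and recovery be nonlinear.

As observed in \cite{bu}, the operator resembles a communication channel whose quality depends on how it has been used, such as a channel or transmitter that heats up \cite{koch,ozel}. Servers of this kind also appear in queueing, where \cite{savla,lin} study their stability, and in the Markov model of exhausted workers in \cite{sariisik}. The latter are long-run problems. Ours has a finite horizon, so the beginning and the end of the schedule matter.

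Each task earns a utility that depends on its \emph{size}, by which we mean the useful work put into it. Concave utilities describe diminishing returns. Decision tasks are often described by sigmoid utilities with different weights, as in \cite{ssb}, where schedules are computed by dynamic programming. Our first theorem covers both kinds, as well as tasks that pay nothing below a fixed minimum size.

The closest work is \cite{bu}, which simplifies the model of \cite{ssb} to identical concave utilities in order to obtain a structural result. There, the operator first processes $m$ equal tasks without resting, and then processes equal tasks that each end at the upper limit. The number $m$ and the two processing times are not solved for. For tasks of fixed lengths and order under a linear thermal model, the rule of idling just enough for the next task is the JUST schedule of Kumar and Thiele \cite{kumar}. Rest breaks that maximize total output are studied in \cite{bechtold,saez}. Baucells and Zhao \cite{baucells} show that optimal effort under fatigue is high at the beginning and at the end and lower in between, and they also examine breaks. Our three phases are a counterpart of their pattern for uninterruptible tasks with separate rewards.

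We show that the shape of the optimal policy is governed by one function of the state, which we call the efficiency. If it is unimodal, three phases suffice for all utilities, and if it is nondecreasing, two suffice (Theorem~\ref{th:shape}). For identical concave utilities, the tasks within a phase can be taken equal, and those of the middle phase smallest (Theorem~\ref{th:equal}). This contains the structure found in \cite{bu} and corrects one case of \cite[Lemma~5]{bu}. Neither condition on the efficiency can be weakened if all sub-bands are allowed (Theorem~\ref{th:sharp}). Finally, for nondecreasing efficiency and prioritized nondecreasing concave utilities, we determine the order and the switching point (Theorem~\ref{th:solve}). In the model of \cite{bu}, the switching point is obtained by rounding the maximizer of an explicit concave function of one variable.

\section{System Model and the Problem}
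The utilization ratio $x(t)$ starts at $x_0$ and must stay in the band $[x_{min},x_{max}]$, where $x_{min}<x_{max}$. It obeys
\begin{align}
\dot x=F(x)\ \text{ at work},\qquad \dot x=-G(x)\ \text{ at rest}.
\end{align}
For task $i$, the operator rests for a time $r_i\ge0$ and then works without interruption for a time $t_i\ge0$. The size $q_i$ of the task is the integral of the performance $p(x(t))$ over its work period. The functions $F$, $G$ and $p$ are continuous and positive on the band. Given $T>0$ and upper semicontinuous utilities $u_i$, the problem is
\begin{align}\label{problem}
\max_{\{t_i,r_i\}}\quad&\sum_{i=1}^N u_i(q_i)\nonumber\\
\text{s.t.}\quad&\sum_{i=1}^N (t_i+r_i)\le T,\quad x_{min}\le x(t)\le x_{max}.
\end{align}
The \emph{linear model} is the case $F=\alpha(1-x)$, $G=\alpha x$, $p=1$, with $0<x_{min}<x_{max}<1$. There $q_i=t_i$, and (\ref{problem}) with a common increasing concave utility is the problem of \cite{bu}.

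We define the \emph{efficiency} as
\begin{align}
\eta=\frac{p\,G}{F+G}.
\end{align}
It is the output rate of an operator who holds $x$ fixed by alternating rapidly between work and rest. With linear $F$ and $G$ as above, $\eta(x)=x\,p(x)$. This is increasing when $p=1$, and has a single peak whenever $p$ is log-concave.

We measure the state by its \emph{level} $y=\int_{x_{min}}^x p/F$, which ranges over an interval $[0,L]$ and starts at $y_0$. A task of size $q$ raises the level by exactly $q$. Viewing $F$, $G$, $p$ and $\eta$ as functions of the level, let
\begin{align}
W(y)=\int_0^y\frac1p,\quad R(y)=\int_0^y\frac{F}{pG},\quad C=W+R.
\end{align}
Thus $W(y)$ is the time to work from $0$ up to $y$, $R(y)$ is the time to rest from $y$ down to $0$, and $c:=C'=1/\eta$.

Task $i$ sweeps a \emph{window} of levels $[a_i,e_i]\subseteq[0,L]$, where $e_i=a_i+q_i$. A \emph{policy} is a sequence of windows with
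\begin{align}\label{chain}
a_i\le e_{i-1},\qquad i=1,\dots,N,\qquad e_0=y_0.
\end{align}
Note that enlarging a window preserves (\ref{chain}). Since $r_i=R(e_{i-1})-R(a_i)$ and $t_i=W(e_i)-W(a_i)$, the duration of a policy is
\begin{align}\label{dur}
D=\sum_{i=1}^N\big[C(e_i)-C(a_i)\big]+R(y_0)-R(e_N).
\end{align}
We call $C(e)-C(a)$ the \emph{cost} of the window $[a,e]$. The policies with $D\le T$ form a nonempty compact set, so an optimal policy exists. We write $S_i=q_1+\dots+q_i$, with $S_0=0$.

A policy is \emph{three-phase about a level $z$} if its tasks split into three consecutive, possibly empty, groups:
\begin{itemize}
\item the \emph{warm-up}, in which no task is preceded by a rest;
\item the \emph{cycles}, whose windows all contain $z$;
\item the \emph{sprint}, which has no rest between its tasks.
\end{itemize}
It is \emph{two-phase} if this holds with $z=L$ and an empty sprint, that is, if every task after the warm-up ends at $x_{max}$.

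We call $\eta$ \emph{unimodal} if, for some $y^*\in[0,L]$, it is nondecreasing on $[0,y^*]$ and nonincreasing on $[y^*,L]$. It is \emph{strictly unimodal} if both monotonicities are strict. When $\eta$ is nondecreasing, we always take $y^*=L$.

\section{Structure of the Optimal Solution}
The terms of (\ref{dur}) are coupled only through (\ref{chain}). We therefore begin with a single window. The first lemma says that its cost does not increase as it slides toward a best position, which covers the peak of the efficiency. Let $\varphi_q(a)=C(a+q)-C(a)$ for $0\le a\le L-q$.

\begin{lemma}\label{lem:window}
Let $\eta$ be unimodal. For each $q\in[0,L]$ there is a point $\hat a(q)\in[0,L-q]$ with $\hat a(q)\le y^*\le\hat a(q)+q$, such that $\varphi_q$ is nonincreasing to its left and nondecreasing to its right. Both monotonicities are strict if $\eta$ is strictly unimodal and $q>0$. Moreover, on windows containing $y^*$, the cost is a convex function of $(a,e)$.
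\end{lemma}

\begin{Proof}
The derivative $\varphi_q'(a)=c(a+q)-c(a)$ is nonpositive when $a+q\le y^*$ and nonnegative when $a\ge y^*$. It is nondecreasing on the nonempty interval $J=[(y^*-q)^+,\min\{y^*,L-q\}]$ between these ranges. Take for $\hat a(q)$ a minimizer of $\varphi_q$ on $J$. In the strict case, the two signs and the monotonicity on $J$ are strict. The last claim holds because $C$ is concave on $[0,y^*]$ and convex on $[y^*,L]$.
\end{Proof}

We fix such a function $\hat a$ and call $[\hat a(q),\hat a(q)+q]$ the \emph{best window} of size $q$. An early task may be unable to climb to its best window. A late task may have to start above it in order to reach the final level. The next theorem shows that these are the only obstacles. Given a policy, let
\begin{align}
U_i&=y_0+S_{i-1},\qquad V_i=e_N-S_N+S_{i-1},\nonumber\\
a_i'&=\operatorname{median}\{V_i,\ \hat a(q_i),\ U_i\}.\label{clip}
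\end{align}
We call the windows $[a_i',a_i'+q_i]$ the \emph{clipped policy}.

\begin{theorem}\label{th:shape}
Let $\eta$ be unimodal.

(a) The clipped policy is a policy with the same sizes and no longer duration. It is three-phase about $y^*$, with each cycle on its best window. Hence, for any utilities, (\ref{problem}) has an optimal policy of this form. If $\eta$ is nondecreasing, the clipped policy is two-phase, and
\begin{align}\label{lazy}
a_i'=\min\{y_0+S_{i-1},\,L-q_i\}.
\end{align}

(b) If $\eta$ is strictly unimodal and the $u_i$ are strictly increasing, every optimal policy has $a_i=a_i'$ whenever $q_i>0$.
\end{theorem}

\begin{Proof}
Summing the inequalities (\ref{chain}) gives $V_i\le a_i\le U_i$. Since $a_i'$ is the point of $[V_i,U_i]$ nearest to $\hat a(q_i)$, it lies between $a_i$ and $\hat a(q_i)$. Thus the new window is inside $[0,L]$, and by Lemma~\ref{lem:window} it costs no more than the old one.

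Each of the three sequences in (\ref{clip}) increases by at most $q_i$ from index $i$ to index $i+1$. For $U$ and $V$ the increase is exactly $q_i$, and for the third sequence,
\begin{align}\label{step}
\hat a(q_{i+1})\le y^*\le\hat a(q_i)+q_i.
\end{align}
The median is monotone in each argument, so $a_{i+1}'\le a_i'+q_i$. Also, $a_1'\le U_1=y_0$, and (\ref{chain}) follows. The new final level is at least $V_N+q_N=e_N$. Hence no term of (\ref{dur}) increases.

To identify the phases, let $\delta_i=U_i-\hat a(q_i)$, which is nondecreasing by (\ref{step}). Let $\Delta=U_i-V_i\ge0$, which does not depend on $i$. The tasks with $\delta_i\le0$ have $a_i'=U_i$ and form the warm-up. Those with $0<\delta_i<\Delta$ have $V_i<a_i'=\hat a(q_i)<U_i$ and form the cycles. The remaining tasks have $a_i'=V_i$ and form the sprint. If $y^*=L$, then $\hat a(q_i)=L-q_i\ge a_i\ge V_i$, which gives (\ref{lazy}). In this case all tasks with $\delta_i>0$ end at $L$, and we count all of them as cycles.

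For (b), if all $q_i=L$, the windows are forced. Otherwise, a policy with these sizes and $D<T$ could be improved by slightly enlarging a window. Therefore, an optimal policy and its clipped policy both have $D=T$, and no term of (\ref{dur}) decreases under clipping. The strict part of Lemma~\ref{lem:window} gives the claim.
\end{Proof}

Theorem~\ref{th:shape} holds for every order of the tasks, and so also for the best order. We next add the assumption of identical concave utilities, and compare the sizes within and across the phases.

\begin{theorem}\label{th:equal}
Let $\eta$ be unimodal and let $u_i=u$ be concave. There is an optimal policy of the form in Theorem~\ref{th:shape}(a) in which the warm-up tasks have a common size $q_w$, the cycles a common size $q_c$, and the sprint tasks a common size $q_s$. Whenever the phases concerned are nonempty,
\begin{align}\label{compare}
q_w\ge q_c,\qquad q_s\ge q_c.
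\end{align}
If $\eta$ is strictly unimodal and $u$ is strictly increasing and strictly concave, then every optimal policy has this form.
\end{theorem}

\begin{Proof}
Among the optimal policies, choose one that minimizes $\sum_i q_i^2$. Take a fastest policy with its sizes, clip it, and use the phases from the proof of Theorem~\ref{th:shape}. Clipping does not raise the final level, since that would shorten the duration. Thus $a_N'=V_N$. We now drop the primes. The strict inequalities $a_i<U_i$, and $a_i>V_i$ when $y^*<L$, hold for the cycles and give two facts. First, a positive rest precedes the first cycle. Second, if $y^*<L$, the last cycle is not task $N$, and a positive rest follows it.

Moving a set of unequal sizes toward their mean does not lower the reward, and it lowers $\sum_iq_i^2$. By our choice, no such move is possible without increasing $D$.

The warm-up is one unbroken work period, and it can be divided into tasks of equal size without changing $x(t)$. So its sizes are equal, and the same holds for the sprint. For the cycles, move each window a small fraction of the way toward the average of the cycle windows. The new windows contain $y^*$, so (\ref{chain}) holds between cycles. It holds before and after the cycles by the two facts; if $y^*=L$, the upper endpoints do not move. The level $e_N$ is unchanged, and by the convexity in Lemma~\ref{lem:window} the total cost does not increase. So the cycles have equal sizes and share one best window $[A,E]$.

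To prove (\ref{compare}), let $I$ be the last warm-up window or the first sprint window. In the former case, $I$ starts at $U_i\le\hat a(q_i)\le y^*\le E$ and ends at or above $A$. In the latter case, $I$ starts at or below $E$ and ends at $V_i+q_i\ge\hat a(q_i)+q_i\ge y^*\ge A$. In both cases $I$ meets $[A,E]$. Suppose that $I$ is shorter than $[A,E]$. Then, for small $\epsilon>0$, we can enlarge $I$ by an adjacent interval of length $\epsilon$ inside $[A,E]$. By Lemma~\ref{lem:window}, this increases $D$ by at most
\begin{align}
\max\{\varphi_\epsilon(A),\ \varphi_\epsilon(E-\epsilon)\}.
\end{align}
We recover this amount by cutting $\epsilon$ from one cycle, at an end that attains the maximum. If $y^*=L$, we use the lower end, which attains it because $\varphi_\epsilon$ is nonincreasing. The cut preserves (\ref{chain}) and the final level: since $q_c>0$, every cycle is preceded by a positive rest and, if $y^*<L$, followed by one. We have moved two unequal sizes toward their mean without increasing $D$, which is a contradiction.

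Under the strict assumptions, each of these moves strictly raises the reward. The argument then applies to any optimal policy, which is a fastest one for its sizes by the proof of Theorem~\ref{th:shape}(b). Its sizes are not all zero, since $T>0$. In fact none is zero, since an empty task could take half of an adjacent nonempty one and raise the reward. By Theorem~\ref{th:shape}(b), the policy equals its clipped policy.
\end{Proof}

In the linear model, $\eta=x$ is strictly increasing, and Theorem~\ref{th:equal} gives the two phases and two processing times of \cite{bu}. It also shows that, for strictly increasing and strictly concave $u$, the first time is never smaller than the second. Lemma~5 of \cite{bu}, which is stated without proof, asserts the opposite in one regime. We return to this in Section~\ref{sec:num}.

The next theorem is a converse to Theorem~\ref{th:shape}(a). Together they show that two phases suffice for all instances on all sub-bands exactly when $\eta$ is nondecreasing, and three phases exactly when $\eta$ is unimodal.

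\begin{theorem}\label{th:sharp}
(a) If $\eta$ is not nondecreasing, then on some sub-band there is an instance with identical nondecreasing concave utilities in which no optimal policy is two-phase.

(b) If $\eta$ is not unimodal, then on some sub-band there is an instance with five nondecreasing concave utilities in which no optimal policy is three-phase about any level.
\end{theorem}

\begin{Proof}
We measure levels on the chosen sub-band and take $y_0=0$.

For (a), choose the sub-band so that $c(0)<c(L)$, and choose $\epsilon>0$ with $\varphi_\epsilon(0)<\varphi_\epsilon(L-\epsilon)$. Let $u(q)=\min\{q,\epsilon\}$ and $T=N\varphi_\epsilon(0)$. Repeating the window $[0,\epsilon]$ meets the deadline, so every optimal policy has all $q_i\ge\epsilon$. If such a policy is two-phase, at most $L/\epsilon$ tasks are in the warm-up, and all other windows contain $[L-\epsilon,L]$. Then
\begin{align}
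D\ge(N-L/\epsilon)\,\varphi_\epsilon(L-\epsilon)-R(L),
\end{align}
which exceeds $T$ for large $N$.

For (b), there are three states such that $c$ is larger at the middle one than at both outer ones. Pick a value strictly between the middle value and the larger outer value. Start the sub-band at the last state before the middle one where $c$ takes this value, and end it at the third state. If $s$ is the level of the middle state, then $c(L)<c(0)<c(s)$, and $c\ge c(0)$ on $[0,s]$. For small $\epsilon>0$ we have $c\ge c(0)$ on $[0,s+2\epsilon]\subset[0,L]$, and
\begin{align}
\varphi_\epsilon(0)<\varphi_\epsilon(s),\qquad\varphi_\epsilon(L-\epsilon)<\epsilon\,c(0).
\end{align}
Let $u_i(q)=\min\{q,b_i\}$ with $b=(s,\epsilon,L,\epsilon,L)$. Let $T$ be the least duration of a policy with all $q_i\ge b_i$. The optimal policies are those that attain it. Their third and fifth windows are $[0,L]$. Hence windows 1 and 2 minimize their joint cost, window 4 minimizes its own cost, and $q_2=q_4=\epsilon$.

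If $a_2\ge s$, the first two windows cover $[0,s+\epsilon]$ and cost at least $C(s)+\varphi_\epsilon(s)$. The windows $[0,s]$ and $[0,\epsilon]$ cost less. So $a_2<s\le e_1$, and a rest precedes task 2. Window 4 costs less than $\epsilon\,c(0)$, so it is not inside $[0,s+2\epsilon]$. Thus $a_4>s+\epsilon>e_2$, and a rest separates tasks 4 and 5. In a three-phase policy, tasks 2 and 4 would therefore both be cycles, but their windows are disjoint.
\end{Proof}

\section{The Optimal Solution}
For unimodal $\eta$ and identical concave utilities, Theorem~\ref{th:equal} leaves two integers and four real numbers $q_w,q_c,q_s,e_N$ to be chosen, whatever the value of $N$. We have no formula for them when the peak is inside the band. We can go much further when $\eta$ is nondecreasing, as it is in \cite{bu}, even for tasks that are not identical. We assume this up to and including Theorem~\ref{th:solve}. Let
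\begin{align}
\sigma&=L-y_0,& \tau&=W(L)-W(y_0),\nonumber\\
B&=T-\tau,& g(q)&=C(L)-C(L-q).
\end{align}
Here $\sigma$ is the work that can be done without resting, and $\tau$ is the time it takes. The function $g$ is increasing and convex, with $g(0)=0$. Let $z_i=\min\{q_i,(\sigma-S_{i-1})^+\}$ be the part of task $i$ that falls within the first $\sigma$ units of work. We first describe the sizes that can be achieved by the deadline.

\begin{lemma}\label{lem:region}
If $B>0$, the sizes $q\in[0,L]^N$ are achievable if and only if
\begin{align}\label{region}
\sum_{i=1}^N\big[g(q_i)-g(z_i)\big]\le B.
\end{align}
If $B\le0$, they are achievable if and only if $S_N\le W^{-1}(W(y_0)+T)-y_0$.
\end{lemma}

\begin{Proof}
Taking all $a_i=0$ gives a policy with these sizes. By Theorem~\ref{th:shape}, (\ref{lazy}) is a fastest one. If $S_N\le\sigma$, it has no rests, $z=q$, and $D=W(y_0+S_N)-W(y_0)\le\tau$. Otherwise, let $m<N$ be the largest index with $S_m\le\sigma$, and let $d=\sigma-S_m<q_{m+1}$. Then $z=(q_1,\dots,q_m,d,0,\dots,0)$, $e_m=L-d$ and $e_N=L$. Now (\ref{dur}) gives
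\begin{align}\label{dur2}
D=\tau-g(d)+\sum_{i>m}g(q_i)>\tau.
\end{align}
Both claims follow.
\end{Proof}

If $B\le0$ or $\sigma=0$, the achievable set is convex and symmetric, and there is no order or switching point to choose. From now on, $B>0$ and $\sigma>0$.

We call the utilities \emph{prioritized} if $u_i-u_{i+1}$ is nondecreasing for each $i$. Identical utilities are prioritized. So are the utilities $w_iu$ with $w_1\ge\dots\ge w_N$ and any nondecreasing $u$. The next lemma says that high priorities go first. It needs no concavity.

\begin{lemma}\label{lem:order}
For prioritized utilities, the order $1,\dots,N$ is optimal among all $N!$ orders.
\end{lemma}

\begin{Proof}
Fix a multiset of sizes. In any arrangement, the $z_i$ add up to $\min\{\sigma,S_N\}$. The $k$ largest $z_i$ add up to at most the smaller of $\sigma$ and the sum of the $k$ largest sizes. The nonincreasing arrangement attains this bound for every $k$, so its vector $z$ majorizes all the others. By the majorization inequality for convex functions \cite{marshall}, it maximizes $\sum_ig(z_i)$. Thus sorting the sizes preserves (\ref{region}). Next, if $i<k$ and task $i$ has a smaller size than task $k$, exchanging their sizes does not lower the reward, because $u_i-u_k$ is nondecreasing. So the $i$th largest size may be given to task $i$.
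\end{Proof}

Now let the utilities be prioritized, nondecreasing and concave. The constraint (\ref{region}) is not a convex one, because of the term $-g(d)$ in (\ref{dur2}). We use the standard device of time sharing, and allow the number of warm-up tasks to be a real number $\mu\in[0,N]$. With $\theta_i=\min\{1,(\mu-i+1)^+\}$, define the convex program
\begin{align}\label{relax}
H(\mu)=\max_{s,v\in[0,L]^N}\ &\sum_i\big[\theta_iu_i(s_i)+(1-\theta_i)u_i(v_i)\big]\nonumber\\
\text{s.t.}\quad&\sum_i\theta_is_i\le\sigma,\nonumber\\
&\sum_i(1-\theta_i)g(v_i)\le B.
\end{align}
The following lemma shows that the peak of $H$ can be located by bisection.

\begin{lemma}\label{lem:quasi}
The function $H$ is quasi-concave and attains its maximum. An integer $j\in\{0,\dots,N-1\}$ such that $[j,j+1]$ contains a maximizer can be found by solving the dual of (\ref{relax}) at most $\lceil\log_2N\rceil$ times.
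\end{lemma}

\begin{Proof}
For $\nu,\lambda\ge0$, let $P_i$ and $Q_i$ be the maxima over $[0,L]$ of $u_i(q)-\nu q$ and $u_i(q)-\lambda g(q)$, respectively. Small positive sizes satisfy both constraints of (\ref{relax}) strictly. By strong duality under Slater's condition \cite{boyd}, $H(\mu)=\min_{\nu,\lambda\ge0}\ell_{\nu,\lambda}(\mu)$, where
\begin{align}
\ell_{\nu,\lambda}(\mu)=\nu\sigma+\lambda B+\sum_i\big[\theta_iP_i+(1-\theta_i)Q_i\big].
\end{align}
This function is continuous, with slope $P_i-Q_i$ on $[i-1,i]$.

We claim that a negative slope is never followed by a positive one. Suppose that $P_i<Q_i$ and $P_k>Q_k$ for some $i<k$. Let $v$ attain $Q_i$ and let $s$ attain $P_k$. Then, for all $q$,
\begin{align}
u_i(q)-\nu q&<u_i(v)-\lambda g(v),\label{c1}\\
u_k(q)-\lambda g(q)&<u_k(s)-\nu s.\label{c2}
\end{align}
Taking $q=v$ in (\ref{c1}) and $q=s$ in (\ref{c2}) gives $\lambda g(v)<\nu v$ and $\nu s<\lambda g(s)$. Since $g(0)=0$ and $g(q)/q$ is nondecreasing, $0<v<s$. Taking $q=s$ in (\ref{c1}) and $q=v$ in (\ref{c2}), and adding, gives $(u_i-u_k)(s)<(u_i-u_k)(v)$. This contradicts the priorities and proves the claim. Hence $H$ is a minimum of continuous quasi-concave functions. It is therefore quasi-concave and upper semicontinuous, and it attains its maximum.

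For the search, keep an interval with integer endpoints that contains a maximizer. Let $k$ be its rounded midpoint, and take optimal multipliers at $k$, so that $H\le\ell_{\nu,\lambda}$ with equality at $k$. By the claim, either no slope to the left of $k$ is negative, or no slope to the right of $k$ is positive. On that side $H\le H(k)$, and we discard it.
\end{Proof}

Although (\ref{relax}) is only a relaxation, the integer $j$ that it produces is an exact switching point for (\ref{problem}). For $d\in[0,\sigma]$, define
\begin{align}\label{phi}
\Phi(d)=\max_{q\in[0,L]^N}\ &\sum_iu_i(q_i)\nonumber\\
\text{s.t.}\quad&\sum_{i\le j}q_i\le\sigma-d,\qquad q_{j+1}\ge d,\nonumber\\
&\sum_{i>j}g(q_i)\le B+g(d).
\end{align}
This convex program splits into two allocation problems, each with a single budget.

\begin{theorem}\label{th:solve}
Let $\eta$ be nondecreasing, let $B,\sigma>0$, and let the utilities be prioritized, nondecreasing and concave. Let $j$ be as in Lemma~\ref{lem:quasi}.

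(a) The optimal reward over all orders and policies is $\max_{0\le d\le\sigma}\Phi(d)$.

(b) In some optimal policy, tasks $1,\dots,j$ are processed without rest and tasks $j+1,\dots,N$ all end at $x_{max}$.

(c) Restricting $d$ to the multiples of any $\gamma\in(0,\sigma]$ loses at most $u_{j+1}(\gamma)-u_{j+1}(0)$.
\end{theorem}

\begin{Proof}
By Lemma~\ref{lem:order}, we use the order $1,\dots,N$. The feasible pairs $(q,d)$ of (\ref{phi}) form a compact set, so $\Phi$ has a maximum $\Phi^*$. Every such pair has $z_i=q_i$ for $i\le j$ and $z_{j+1}\ge d$, and so satisfies (\ref{region}). Thus $\Phi^*$ is achievable. We also have $\Phi(0)=H(j)$. Moreover, a solution of (\ref{relax}) at $\mu=j+1$ gives the sizes $q=(s_1,\dots,s_{j+1},v_{j+2},\dots,v_N)$, which are feasible in (\ref{phi}) with $d=q_{j+1}$. Hence $\Phi^*\ge\max\{H(j),H(j+1)\}$. Since $H$ is quasi-concave and peaks in $[j,j+1]$,
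\begin{align}\label{outside}
H(\mu)\le\Phi^*\qquad\text{for all }\mu\notin(j,j+1).
\end{align}

Conversely, let $q$ be achievable. If $S_N\le\sigma$, its reward is at most $H(N)\le\Phi^*$. Otherwise, take $m$ and $d$ as in (\ref{dur2}). If $m=j$, then $(q,d)$ is feasible in (\ref{phi}), and its reward is at most $\Phi^*$. If $m\ne j$, let $\theta=d/q_{m+1}\in[0,1)$ and $\mu=m+\theta$. Then $\sum_i\theta_iq_i=\sigma$. Convexity gives $g(d)\le\theta g(q_{m+1})$, so
\begin{align}
\sum_i(1-\theta_i)g(q_i)\le\sum_{i>m}g(q_i)-g(d)\le B.
\end{align}
Thus $s=v=q$ is feasible in (\ref{relax}). The reward is at most $H(\mu)$, which is at most $\Phi^*$ by (\ref{outside}). This proves (a).

For (b), take an optimal pair $(q,d)$. If $j\ge1$, raise $q_1$ until $S_j=\sigma-d$. If $j=0$, replace $(q_1,d)$ by $(\max\{q_1,\sigma\},\sigma)$, which does not increase $g(q_1)-g(d)$. In both cases the pair stays feasible and optimal, and $S_j\le\sigma\le S_{j+1}$. The policy (\ref{lazy}) then has the stated form.

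For (c), take an optimal pair, round $d$ down by $\epsilon\le\gamma$ to a multiple of $\gamma$, and lower $q_{j+1}$ by $\epsilon$. Since $q_{j+1}\ge d$ and $g$ is convex, $g(q_{j+1})$ falls by at least as much as $g(d)$. So the pair stays feasible. As $u_{j+1}$ is concave and nondecreasing, the loss is at most $u_{j+1}(\gamma)-u_{j+1}(0)$.
\end{Proof}

For identical utilities, Jensen's inequality solves (\ref{relax}). With $h(b)=g^{-1}(\min\{b,g(L)\})$,
\begin{align}\label{explicit}
H(\mu)={}&\mu\,u\Big(\min\Big\{L,\frac\sigma\mu\Big\}\Big)\nonumber\\
&+(N-\mu)\,u\Big(h\Big(\frac{B}{N-\mu}\Big)\Big),
\end{align}
where a term with a zero factor is zero. Both terms are perspectives of concave functions, so $H$ is concave. If $\mu^*$ maximizes it, we may take $j=\min\{\lfloor\mu^*\rfloor,N-1\}$. In the linear model,
\begin{align}
\sigma&=\tau=\tfrac1\alpha\ln\tfrac{1-x_0}{1-x_{max}},\qquad L=\tfrac1\alpha\ln\tfrac{1-x_{min}}{1-x_{max}},\nonumber\\
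h(b)&=\min\big\{L,-\tfrac1\alpha\ln\big(1-x_{max}+x_{max}e^{-\alpha b}\big)\big\}.
\end{align}
This determines the switching point that was left open in \cite{bu}.

The last lemma shows that, unless $\mathrm P=\mathrm{NP}$, an efficient exact solution over all orders is not available for general unimodal efficiency.

\begin{lemma}\label{lem:hard}
If $\eta$ is unimodal and the order is free, deciding whether a given reward can be reached is NP-hard. This holds even for $p=1$ and the prioritized concave utilities $u_i(q)=\min\{q,b_i\}$ with $b_1\ge\dots\ge b_N$.
\end{lemma}

\begin{Proof}
It is NP-hard to decide whether positive integers $b_i$ with even sum $2K$ have a subset with sum $K$ \cite{karp}. Let $L=2K-\frac12$, $y_0=0$, $p=1$, $R'(y)=1+|y-K|$ and $T=2K+\frac58$. These are realized on the band $[0,1]$ by $F=1/L$ and $G=F/R'$. The efficiency $1/(2+|y-K|)$ is unimodal. We ask whether the reward $2K$ can be reached.

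If the subset exists, the operator processes it, rests from level $K$ to level $K-\frac12$ in time $\frac58$, and processes the other tasks. Conversely, suppose that all $q_i\ge b_i$ and $D\le T$. The total rest time is at most $\frac58$. Since $R'\ge1$, the total descent $\rho$ during rests is also at most $\frac58$. From $e_N\le L$, we get $\rho\ge\frac12+\sum_i(q_i-b_i)$. So, throughout each rest, the level is within $\frac58$ of the sum of the $b_i$ over the finished tasks. If no subset has sum $K$, then $R'\ge\frac{11}8$ during all rests. The rests then take at least $\frac{11}{16}>\frac58$, which is a contradiction.
\end{Proof}

\section{Numerical Results}\label{sec:num}
The first two examples use the linear model with $x_{min}=0.4$, $x_{max}=0.85$, $\alpha=1/8$ and $u(t)=\ln(1+t)$. The last two choices are not specified in the examples of \cite{bu}, but they reproduce the solution reported there for the following instance.

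First, let $N=3$, $T=7.4$ and $x_0=0.7$, as in the third example of \cite{bu}. From (\ref{explicit}), $H(2)\approx3.591$ and $H(2.2)\approx3.628$, so $j=2$. The maximum of $\Phi$ is at $d\approx0.743$, which gives $t_1=t_2\approx2.401$ and $t_3\approx2.261$. The warm-up has $m=2$ tasks and ends at the ratio $x\approx0.835$, and the last task starts at $\bar x\approx0.801$. Here $N<2m$, and $m(1-x)/x\approx0.394$ exceeds $(N-m)(1-\bar x)/\bar x\approx0.248$. Under these conditions, \cite[Lemma~5]{bu} predicts $t_1<t_3$. The solution instead agrees with (\ref{compare}).

Second, let $N=20$, $T=20$ and $x_0=0.4$. Then $H'(11)\approx0.039$ and $H'(12)\approx-0.0085$, so $j=11$. It is optimal to process eleven tasks without rest and to end each of the other nine at $x_{max}$. No other switching point needs to be examined.

Third, we show that three different sizes can be necessary. Let $F=1-x$ and $G=x$, and take the inverted-U performance $p=2x(1-x)$. Let $x_0=x_{min}=\frac17$, $x_{max}=0.95$, $u(q)=q$ and $N\ge3$. Then $y=x^2-\frac1{49}$ and $\eta=2x^2(1-x)$. Put $\kappa=\frac{72}{343}$. On the band, $\eta\ge\kappa$ exactly on $[\frac37,\frac67]$, and $p\ge\kappa$ exactly up to $\xi=\frac12(1+\sqrt{199/343})\approx0.881$. By (\ref{dur}), every policy satisfies
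\begin{align}
S_N-\kappa D={}&\int_0^{e_N}\Big(1-\frac\kappa p\Big)dy\nonumber\\
&+\sum_{i=2}^N\int_{a_i}^{e_{i-1}}\Big(1-\frac\kappa\eta\Big)dy.
\end{align}
Exactly one policy maximizes all of these integrals. It rests from $x=\frac67$ to $x=\frac37$ between any two consecutive tasks, and it ends at $x=\xi$. It is therefore the unique optimal policy when $T$ equals its duration, $\ln\frac{6}{7(1-\xi)}+(N-1)\ln8$. Its sizes are
\begin{align}
q_w=\tfrac{35}{49},\qquad q_c=\tfrac{27}{49},\qquad q_s=\xi^2-\tfrac9{49},
\end{align}
or about $0.714$, $0.551$ and $0.592$. The operator rests repeatedly although the upper limit is never reached, and finishes with a sprint above the cycles.

\end{document}
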